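\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[skip=5pt, indent=10pt]{parskip}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{natbib}
\usepackage{times}
\usepackage[hidelinks]{hyperref}

\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\bbX}{\mathbb X}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\rmd}{\,{\rm d}}
\newcommand{\rmi}{{\rm i}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\op}{o_{\mathbb P}}
\newcommand{\hS}{\widehat\Sigma}
\newcommand{\kap}{\varkappa}
\newcommand{\bX}{{\bf X}}
\newcommand{\bY}{{\bf Y}}
\newcommand{\bZ}{{\bf Z}}
\newcommand{\be}{{\bf e}}
\newcommand{\br}{{\bf r}}
\newcommand{\bu}{{\bf u}}
\newcommand{\bv}{{\bf v}}
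\newcommand{\btheta}{\boldsymbol\theta}
\newcommand{\bfeta}{\boldsymbol\eta}
\newcommand{\beps}{\boldsymbol\varepsilon}
\newcommand{\bDelta}{\boldsymbol\Delta}
\newcommand{\myendproof}{\hfill$\square$}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Lem}[Th]{Lemma}
\newtheorem{Prop}[Th]{Proposition}
\newtheorem{Rem}[Th]{Remark}
\newtheorem{As}[Th]{Assumption}

\title{More data can hurt the optimally tuned\\ error-in-operator estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the error-in-operator estimate of Noskov, Puchkin, and Spokoiny in well-specified Gaussian linear regression. Its variance is governed by the fourth powers of the small eigenvalues of the covariance, where ridge regression has the second powers. We show that an improvement of this kind is incompatible with monotonicity of the risk in the sample size $n$. For every non-decreasing spectral filter that behaves like $x^p$ at zero, $p>1$, we construct a weak-signal problem in which the explained variance under oracle tuning decays like $1/n$ over an arbitrarily long range of $n$. For ridge regression it grows like $n$. The result covers the error-in-operator estimate with both penalties tuned, and for this estimate we prove a converse. In the proportional limit, for any finitely supported spectrum and an excess risk that is small relative to the noise variance, a $u$-fold increase of the sample retains at least a fraction $1/u$ of the explained variance, up to a small additive error, and raises the excess risk by at most $1.2\%$. The fraction $1/u$ is optimal, and the learning curve may have any number of ascents.
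\end{abstract}

\tableofcontents

\section{Introduction}

The risk of a weakly regularized method may grow when observations are added. The usual remedy is to tune the penalty. \citet{nakkiran21} proved that optimally tuned ridge regression improves with every observation when the design is isotropic Gaussian, and \citet{patil23} obtained monotonicity for general covariances in the proportional limit. The best known counterexamples concern procedures that are not optimally tuned \citep{loog19} or non-Gaussian heteroscedastic data \citep{nakkiran21}. One might expect that, in a well-specified Gaussian model, tuning restores monotonicity for any reasonable form of shrinkage.

In the present paper, we test this expectation on the estimate of \citet{noskov25}. A learner observes i.i.d.\ pairs $(\bX_i,Y_i)\in\R^d\times\R$ such that
\[
    Y_i=\bX_i^\top\btheta^\circ+\varepsilon_i,\quad 1\le i\le n,
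    \qquad \Sigma=\E\bX_1\bX_1^\top .
\]
Let $\bbX$ be the matrix with columns $\bX_i$, and put $\hS=\bbX\bbX^\top/n$ and $\bZ=\bbX\bY/n$. The \emph{error-in-operator estimate} $\widehat\btheta_{\lambda,\mu}$ is the first component of a minimizer of
\begin{equation}
    \label{eq:objective}
    \mathtt L(\btheta,\bfeta,A)=\frac12\|\bZ-\bfeta\|^2+\frac12\|\bfeta-A\btheta\|^2
    +\frac{\mu^2}2\|\hS-A\|_{\rm F}^2+\frac\lambda2\|\btheta\|^2 .
\end{equation}
The choice $\mu=\infty$ gives the plug-in estimate
\begin{equation}
    \label{eq:plugin}
    \btheta_\tau=(\hS^2+\tau^2I_d)^{-1}\hS\bZ
\end{equation}
with $\tau^2=2\lambda$. We evaluate a vector $\btheta$ by its excess risk or, equivalently, by the variance it explains:
\[
    \cE(\btheta)=\|\Sigma^{1/2}(\btheta-\btheta^\circ)\|^2,
    \qquad
    \cG(\btheta)=\cE({\bf 0})-\cE(\btheta).
\]
Thus $\cG(\btheta)/\E Y_1^2$ is the out-of-sample $R^2$. The gain over the zero predictor is a common criterion when signals are weak \citep{shen26}.

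\citet{noskov25} put forward two advantages of their method. The first is a risk bound with the leading variance term of order $(k+r_4(k))/n$, where ridge regression has $(k+r_2(k))/n$. Here $k$ is the number of eigenvalues $\sigma_j$ of $\Sigma$ above the regularization level, and $r_q(k)=\sum_{j>k}(\sigma_j/\sigma_{k+1})^q$. The second, supported by experiments, is a lower sensitivity to double descent. We ask how far the second property can be strengthened, and whether it can be combined with the first.

It turns out that the smaller variance itself produces ascents. For large $\tau$, the estimate \eqref{eq:plugin} is close to $\hS\bZ/\tau^2$, and for a Gaussian design
\[
    \E\hS\bZ=\left(\frac{n+1}n\,\Sigma^2+\frac{\Tr\Sigma}n\,\Sigma\right)\btheta^\circ .
\]
If the signal lies in a direction with eigenvalue $s\ll\Tr(\Sigma)/n$, the second term dominates. The estimate then sees the signal only through the error $\hS-\Sigma$, and new data remove this error. The squared signal decays like $n^{-2}$, while the variance decays only like $n^{-1}$.

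General spectral methods have recently received much attention. \citet{kim26} compare their risks instance by instance up to constant factors, a precision that cannot decide monotonicity. \citet{cheng26} and \citet{stark26} derive deterministic approximations of the risk of spectral filters, and Proposition \ref{prop:limit} below is a formula of this type. To our knowledge, the non-monotonicity described here and its exact rate are new. They do not contradict the theorems of \citet{noskov25}, which are stated for a single sample size.

\medskip
\noindent\textbf{Contribution.}\quad
All probabilistic statements below assume Gaussian design and Gaussian noise.
\begin{itemize}
    \item Consider a non-decreasing spectral filter that behaves like $x^p$ at zero with $p>1$, and hence replaces $r_2$ by $r_{2p}$. We give a weak-signal example where its explained variance under oracle tuning decays like $1/n$ over an arbitrarily long range (Theorem \ref{th:nogo}). No choice of $\lambda$ and $\mu$, even a data-dependent one, helps the error-in-operator estimate in this example.
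    \item For the error-in-operator estimate we show that $1/n$ is the exact worst rate, in the proportional limit with a finitely supported spectrum and an excess risk small relative to the noise variance (Theorems \ref{th:converse} and \ref{th:sharp}). In this regime the learning curve can ascend any number of times, but the ascents are small: the excess risk grows by at most $1.2\%$.
    \item We give a two-dimensional example where each observation from the fourth to the $N$-th increases the expected risk of the tuned plug-in estimate. We also show that, for an isotropic design with $d=n$, a fixed finite $\mu$ only lowers the order of the interpolation peak from $\lambda^{-1/4}$ to $\lambda^{-1/5}$.
\end{itemize}

\medskip
\noindent\textbf{Notation.}\quad
Vectors are set in bold. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_{\rm F}$ for the Frobenius norm, and $\rmi$ for the imaginary unit. The transpose never includes conjugation. The unit mass at $s$ is $\delta_s$, and $|\nu|$ is the total mass of a measure $\nu$. A sequence is $\op(1)$ if it tends to zero in probability. We often use that the singular values of an $m\times l$ standard Gaussian matrix, $m\ge l$, lie in $[\sqrt m-\sqrt l-x,\sqrt m+\sqrt l+x]$ with probability at least $1-2e^{-x^2/2}$ \citep{davidson01}.

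\medskip
\noindent\textbf{Paper organization.}\quad
Section \ref{sec:main} contains the main results. Section \ref{sec:complements} deals with finite samples and the interpolation peak. The three theorems are proved in Sections \ref{sec:proof_nogo}--\ref{sec:proof_sharp}, and the remaining statements in the appendix.

\section{Learning curves of the error-in-operator estimate}
\label{sec:main}

We work in the following special case of the setting of \citet{noskov25}.

\begin{As}
    \label{as:gauss}
    The vectors $\bX_i\sim\cN({\bf 0},\Sigma)$ and the errors $\varepsilon_i\sim\cN(0,\sigma^2)$ are mutually independent, $\Sigma$ is non-singular, and $\sigma>0$.
\end{As}

Our lower bounds must cover both penalties, so we first eliminate $\mu$. The objective \eqref{eq:objective} is a regularized total least squares criterion, and the link between such criteria and Tikhonov regularization is classical \citep{golub99,beck06}. We need the following version, proved in Appendix \ref{app:path}.

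\begin{Lem}
    \label{lem:path}
    For any sample and any $\lambda,\mu\in(0,\infty)$, the estimate $\widehat\btheta_{\lambda,\mu}$ is unique and equals $\btheta_\tau$, where $\tau$ is the only positive root of
    \begin{equation}
        \label{eq:secular}
        \tau^2\left(2\mu^2+\bZ^\top(\hS^2+\tau^2I_d)^{-1}\bZ\right)
        =\frac\lambda{\mu^2}\left(2\mu^2+\|\btheta_\tau\|^2\right)^2 .
    \end{equation}
    If $\bZ\ne{\bf 0}$ and $\lambda$ is fixed, every $\tau>\sqrt{2\lambda}$ is obtained for some $\mu$.
\end{Lem}

Consequently, on every sample,
\begin{equation}
    \label{eq:oracle}
    \inf_{\lambda>0,\ 0<\mu\le\infty}\cE(\widehat\btheta_{\lambda,\mu})=\inf_{\tau>0}\cE(\btheta_\tau).
\end{equation}
The last claim of the lemma accounts for an observation of \citet[Section 4]{noskov25}, who found that tuning $\mu$ helps when $\lambda$ is too small. A finite $\mu$ then acts as a larger $\lambda$.

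We call a non-decreasing function $\varphi:[0,\infty)\to[0,1]$ a \emph{filter of order $p$} if $\varphi(x)/x^p\to1$ as $x\to0$. It defines the estimates
\[
    \btheta^\varphi_\tau=\varphi(\hS/\tau)\,\hS^\dag\bZ,\qquad \tau>0,
\]
where $\hS^\dag$ is the pseudoinverse. With $\Sigma$ in place of $\hS$, their variance is $\sigma^2n^{-1}\sum_j\varphi(\sigma_j/\tau)^2$, which is $\cO(\sigma^2(k+r_{2p}(k))/n)$. Ridge regression has $\varphi(x)=x/(1+x)$ and $p=1$. The estimate \eqref{eq:plugin} has $\varphi(x)=x^2/(1+x^2)$ and $p=2$.

\begin{Th}
    \label{th:nogo}
    Let $\varphi$ be a filter of order $p\ge1$ and let $\delta\in(0,1)$. There is $\epsilon=\epsilon(\varphi,\delta)>0$ with the following property. Grant Assumption \ref{as:gauss} with
    \[
        d=k+1,\qquad \Sigma=\diag(I_k,s),\qquad \btheta^\circ=s^{-1/2}\be_d,
    \]
    and suppose that
    \begin{equation}
        \label{eq:range}
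        \max\left\{s,\ \frac kn,\ \frac n{k\sigma^2},\ \frac{\sigma^2}k\right\}\le\epsilon .
    \end{equation}
    Then there is a non-random $\tau_*$ such that, with probability at least $1-\delta$,
    \[
        (1-\delta)\Lambda\le\cG(\btheta^\varphi_{\tau_*})\le\sup_{\tau>0}\cG(\btheta^\varphi_\tau)\le(1+\delta)\Lambda,
        \quad\text{where}\quad
        \Lambda=\frac{s^2n}{\sigma^2k}\left(s^{p-1}+\frac kn\right)^2 .
    \]
    For $\varphi(x)=x^2/(1+x^2)$, the supremum equals $\sup_{\lambda,\mu}\cG(\widehat\btheta_{\lambda,\mu})$.
\end{Th}

The proof is given in Section \ref{sec:proof_nogo}. The theorem separates $p=1$ from all larger orders:
\[
    \Lambda\approx\frac{s^2}{\sigma^2}\cdot\frac nk\quad\text{if }p=1,
    \qquad\qquad
    \Lambda\approx\frac{s^2}{\sigma^2}\cdot\frac kn\quad\text{if }p>1\text{ and }s^{p-1}\ll\frac kn .
\]
For instance, let $p>1$, $s=k^{-1/(p-1)}$, and $\sigma^2=k/\log k$. Then doubling the sample halves the explained variance throughout the range $k\ll n\ll k^2/\log k$, and ridge regression explains $(n/k)^2$ times more. One can also keep $s$ and $\sigma$ fixed as $k$ grows. Given $M>1$, the choice $\sigma^2=M/\epsilon^2$ with a sufficiently small constant $s$ covers all $n/k\in[1/\epsilon,M/\epsilon]$. In the second case the increase of the excess risk does not vanish as $k\to\infty$. Since tuned ridge regression is asymptotically monotone \citep{patil23}, $p=1$ is the largest order of a filter compatible with monotonicity.

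We now ask whether the error-in-operator estimate can lose even more. A \emph{model} is a triplet $(\nu,\beta,\sigma)$, where $\nu$ and $\beta$ are non-zero finite measures on $(0,\infty)$ with finite supports. For $N\in\mathbb N$, it defines a problem with a diagonal covariance. Each atom $s$ of $\nu$ gives $\lfloor N\nu\{s\}\rfloor$ coordinates with variance $s$ and coefficient zero. Each atom $s$ of $\beta$ gives one more coordinate with variance $s$ and coefficient $(\beta\{s\}/s)^{1/2}$. Thus $\nu$ describes the spectrum, $\beta$ describes the signal, and $\cE({\bf 0})=|\beta|$. We take $n=\lfloor tN\rfloor$ and let $N\to\infty$.

For $t,\tau>0$, let $\kap$ be the unique solution in the upper half-plane of the Marchenko--Pastur equation
\begin{equation}
    \label{eq:mp}
    z=\kap-\frac1t\int\frac{s\kap}{s+\kap}\rmd\nu(s)
\end{equation}
with $z=\rmi\tau$. Put
\[
    g(s)=\frac s{s+\kap},\qquad h(s)=1-g(s),\qquad
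    q=\frac1t\int|g|^2\rmd\nu,\qquad q_2=\frac1t\int g^2\rmd\nu .
\]
The imaginary part of \eqref{eq:mp} shows that $q<1$. Define
\begin{equation}
    \label{eq:limit}
    R(t,\tau)=\frac12\cdot\frac{\sigma^2+\int|h|^2\rmd\beta}{1-q}
    +\frac12\Re\frac{\sigma^2+\int h^2\rmd\beta}{1-q_2}-\sigma^2
\end{equation}
and
\[
    R^*(t)=\inf_{\tau>0}R(t,\tau),\qquad G^*(t)=|\beta|-R^*(t).
\]
Note that $G^*(t)\ge0$, because $R(t,\tau)\to|\beta|$ as $\tau\to\infty$.

\begin{Prop}
    \label{prop:limit}
    Grant Assumption \ref{as:gauss} and fix a model and $t\ne|\nu|$. Then $\cE(\btheta_\tau)\to R(t,\tau)$ in probability for every $\tau>0$, and the oracle excess risk \eqref{eq:oracle} tends to $R^*(t)$ in probability.
\end{Prop}

We claim no novelty for this formula \citep[see][]{cheng26,stark26}, and derive it in Appendix \ref{app:limit} for completeness. The next two theorems describe the learning curve $R^*$ when the excess risk is small compared with the noise variance. This is the regime of consistent prediction.

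\begin{Th}
    \label{th:converse}
    For any $u>1$ and $\delta>0$ there is $\epsilon=\epsilon(u,\delta)>0$ such that, for every model and every $t>0$ with $R^*(t)\le\epsilon\sigma^2$,
    \begin{equation}
        \label{eq:converse}
        G^*(ut)\ge\frac{G^*(t)}u-\delta|\beta|
        \qquad\text{and}\qquad
        R^*(ut)\le1.012\,R^*(t).
    \end{equation}
\end{Th}

\begin{Th}
    \label{th:sharp}
    Let $M>1$, $L\in\mathbb N$, and $\delta>0$. There exist a signal measure $\beta$ and positive numbers $t_1,\dots,t_L$ and $G_1,\dots,G_L$, where $t_{\ell+1}>Mt_\ell$, with the following property. For every sufficiently large $\sigma$ there is a spectrum $\nu$ with $|\nu|>Mt_L$ such that, in the model $(\nu,\beta,\sigma)$,
    \[
        (1-\delta)\frac{G_\ell}u\le G^*(ut_\ell)\le(1+\delta)\frac{G_\ell}u
        \qquad\text{for all } u\in[1,M]\text{ and }1\le\ell\le L .
    \]
\end{Th}

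The proofs are given in Sections \ref{sec:proof_converse} and \ref{sec:proof_sharp}. In Theorem \ref{th:sharp}, neither $\beta$ nor $G_\ell$ depends on $\sigma$, and $R^*\le|\beta|$. Hence the example meets the condition of Theorem \ref{th:converse} for any $\epsilon$, while its ascents keep their size. Therefore the factor $1/u$ in \eqref{eq:converse} cannot be increased, and the constant $1.012$ cannot be brought arbitrarily close to one. We have not optimized this constant. We also do not know whether the first inequality holds with $\delta=0$ and no restriction on $R^*(t)$.

\begin{Rem}
    Ascents do not require a small overall signal-to-noise ratio. Add an atom $B\delta_S$ of arbitrary mass to $\beta$. This leaves $\kap$ unchanged and adds to \eqref{eq:limit} a non-negative term that vanishes as $S\to\infty$. For large $S$, the values of $R^*$ at finitely many given points therefore change as little as we wish.
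\end{Rem}

\section{Finite samples and the interpolation peak}
\label{sec:complements}

High dimension is not needed for an ascent. At a large noise level, the expected gain of the plug-in estimate with the best non-random penalty can be computed for every covariance and every $n$.

\begin{Prop}
    \label{prop:finite}
    Grant Assumption \ref{as:gauss}, fix $n$, $\Sigma$, and $\btheta^\circ\ne{\bf 0}$, and put $T_j=\Tr\Sigma^j$ and $B_j=(\btheta^\circ)^\top\Sigma^j\btheta^\circ$. Then
    \[
        \lim_{\sigma\to\infty}\sigma^2\sup_{\tau>0}\E\,\cG(\btheta_\tau)
        =\Lambda_n:=\frac{n\big((n+1)B_3+T_1B_2\big)^2}{(n^2+3n+4)T_4+(n+1)(2T_1T_3+T_2^2)+T_1^2T_2}.
    \]
    In particular, for every $N\ge4$ there is a problem with $d=2$ in which $\inf_\tau\E\,\cE(\btheta_\tau)$ is strictly increasing in $n\in\{3,\dots,N\}$.
\end{Prop}

The denominator divided by $n^2$ is decreasing, so $n\Lambda_n$ increases for all $\Sigma$ and $\btheta^\circ$. Thus the decay is never faster than $1/n$ in this limit either.

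Our last result concerns small untuned $\lambda$, where \citet{noskov25} observed the benefit of a finite $\mu$. A fixed $\mu$ lowers the peak at $n=d$ but does not keep it bounded.

\begin{Prop}
    \label{prop:peak}
    Grant Assumption \ref{as:gauss} with $\Sigma=I_d$, and let $d=n\to\infty$ with $\|\btheta^\circ\|$, $\sigma$, $\lambda$, and $\mu$ fixed. Then $\cE(\widehat\btheta_{\lambda,\mu})$ tends in probability to a number $P(\lambda,\mu)$. As $\lambda\to0$,
    \[
        P(\lambda,\infty)\sim\left(\frac{81\,\sigma^8}{2048\,\lambda}\right)^{1/4},
        \qquad\text{and}\qquad
        P(\lambda,\mu)\sim\left(\frac{27\,\sigma^8\mu^2}{256\,\lambda}\right)^{1/5}
        \quad\text{for fixed }\mu<\infty .
    \]
\end{Prop}

Both propositions are proved in Appendix \ref{app:complements}.

\section{Proof of Theorem \ref{th:nogo}}
\label{sec:proof_nogo}

The last claim follows from \eqref{eq:oracle}. For the rest, it suffices to take an arbitrary sequence of parameters along which the maximum in \eqref{eq:range} tends to zero, and to show that both $\cG(\btheta^\varphi_{\tau_*})$ and the supremum equal $(1+\op(1))\Lambda$. Put $\gamma=k/n$. Along such a sequence, $s$, $\gamma$, $\sigma^2/k$, and $\sigma^2/n$ tend to zero, while $\sigma^2\gamma$, $\sigma$, and $k$ tend to infinity.

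\medskip
\noindent\textbf{Step 1: the sample eigenvectors.}\quad
Let $S=\Sigma^{-1/2}\hS\Sigma^{-1/2}$. Since $d/n\to0$, we have $\|S-I_d\|=\op(1)$, that is,
\begin{equation}
    \label{eq:loewner}
    (1-\op(1))\,\Sigma\preceq\hS\preceq(1+\op(1))\,\Sigma .
\end{equation}
Let $s_1\ge\dots\ge s_d$ be the eigenvalues of $\hS$ and $\bv_1,\dots,\bv_d$ its orthonormal eigenvectors. By \eqref{eq:loewner}, $s_j=1+\op(1)$ uniformly over $j\le k$, and $s_d=(1+\op(1))s$. Put $\alpha_j=\bv_j^\top\be_d$ and write $\bv_d=(\bv,\alpha_d)$ with $\bv\in\R^k$. The first $k$ rows of the equation $\hS\bv_d=s_d\bv_d$ read
\[
    (S_0-s_dI_k)\bv=-\sqrt s\,\alpha_d\,\bu,
\]
where $S_0$ is the upper left $k\times k$ block of $S$ and $\bu=(S_{1d},\dots,S_{kd})^\top$. Given the last coordinates of the $\bX_i$, the vector $\bu$ is $\cN({\bf 0},S_{dd}I_k/n)$, so $\|\bu\|^2=(1+\op(1))\gamma$. Hence $1-\alpha_d^2=\|\bv\|^2=(1+\op(1))s\gamma\alpha_d^2$, and
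\begin{equation}
    \label{eq:overlap}
    \alpha_d^2=1+\op(1),\qquad \sum_{j\le k}\alpha_j^2=1-\alpha_d^2=(1+\op(1))\,s\gamma .
\end{equation}

\medskip
\noindent\textbf{Step 2: the two parts of the gain.}\quad
Denote $\varphi_j=\varphi(s_j/\tau)$. There are i.i.d.\ standard Gaussian variables $\zeta_j$, independent of $\bbX$ and the same for all $\tau$, such that
\[
    \btheta^\varphi_\tau=\sum_{j=1}^d\frac{\varphi_jm_j}{\sqrt{s_j}}\,\bv_j,
    \qquad m_j=\alpha_j\sqrt{\frac{s_j}s}+\frac{\sigma\zeta_j}{\sqrt n}.
\]
We have $\cG(\btheta)=2\btheta^\top\Sigma\btheta^\circ-\btheta^\top\Sigma\btheta$. Since $\Sigma\btheta^\circ=\sqrt s\,\be_d$,
\begin{equation}
    \label{eq:linear}
    (\btheta^\varphi_\tau)^\top\Sigma\btheta^\circ=\sum_{j=1}^d\varphi_j(\alpha_j^2+\xi_j),
    \qquad \xi_j=\sigma\alpha_j\zeta_j\sqrt{\frac s{ns_j}} .
\end{equation}
Here $\xi_d=\op(1)$. By \eqref{eq:overlap}, the conditional variance of $\xi_1+\dots+\xi_k$ is $(1+\op(1))(s\gamma)^2\sigma^2/k$. As $\varphi_1\ge\dots\ge\varphi_k\ge0$, summation by parts and Kolmogorov's maximal inequality give, simultaneously for all $\tau$,
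\begin{equation}
    \label{eq:abel}
    \Big|\sum_{j\le k}\varphi_j\xi_j\Big|\le\varphi_1\max_{l\le k}\Big|\sum_{j\le l}\xi_j\Big|=\varphi_1\,s\gamma\cdot\op(1).
\end{equation}
For the quadratic part, \eqref{eq:loewner} and \eqref{eq:overlap} yield, again uniformly in $\tau$,
\begin{equation}
    \label{eq:quadratic}
    \|\Sigma^{1/2}\btheta^\varphi_\tau\|^2=(1+\op(1))\sum_{j=1}^d\varphi_j^2m_j^2,
    \qquad m_d^2=1+\op(1),\qquad \sum_{j\le k}m_j^2=(1+\op(1))\,\sigma^2\gamma .
\end{equation}
In the last relation we used that the signal part of $(m_1,\dots,m_k)$ has squared norm $(1+\op(1))\gamma$, which is negligible because $\sigma\to\infty$.

\medskip
\noindent\textbf{Step 3: optimization over $\tau$.}\quad
Put $c=\tau^{-p}$ and $c_0=(\sigma^2\gamma)^{-1/4}\to0$. If $c\ge c_0$, monotonicity of $\varphi$ gives $\varphi_k\ge(1-\op(1))c_0$. Then \eqref{eq:quadratic} shows that $\|\Sigma^{1/2}\btheta^\varphi_\tau\|^2\ge(1-\op(1))(\sigma^2\gamma)^{1/2}\to\infty$. Since $\|\Sigma^{1/2}\btheta^\circ\|=1$, the gain is negative for all such $c$ with probability tending to one.

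Uniformly over $c\le c_0$, we have $\varphi_j=(1+\op(1))c$ for $j\le k$ and $\varphi_d=(1+\op(1))cs^p$. Substituting this into \eqref{eq:linear}--\eqref{eq:quadratic} and using $s^{2p}=o(\sigma^2\gamma)$, we obtain
\[
    \cG(\btheta^\varphi_\tau)=2c\,(s^p+s\gamma)(1+\op(1))-c^2\sigma^2\gamma\,(1+\op(1))
\]
uniformly over $c\le c_0$. The right-hand side is at most $(1+\op(1))(s^p+s\gamma)^2/(\sigma^2\gamma)=(1+\op(1))\Lambda$. It equals $(1+\op(1))\Lambda$ at the non-random point $c=(s^p+s\gamma)/(\sigma^2\gamma)$, which is eventually smaller than $c_0$.
\myendproof

\section{Proof of Theorem \ref{th:converse}}
\label{sec:proof_converse}

For ridge regression, one can keep the solution of \eqref{eq:mp} constant as $t$ grows by adjusting the real penalty. This idea underlies the result of \citet{patil23}. It is not available here, because $z$ must stay on the imaginary axis, which forces the real part of $\kap$ to move. We look for a motion of the imaginary part that limits the loss at all eigenvalues at once.

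\medskip
\noindent\textbf{Step 1: a simpler expression for the risk.}\quad
Write $\kap=a+\rmi b$ and $g=f-\rmi y$, so that
\begin{equation}
    \label{eq:fy}
    f=f_\kap(s)=\frac{s(s+a)}{|s+\kap|^2},\qquad
    1-f=\frac{a(s+a)+b^2}{|s+\kap|^2},\qquad
    y=\frac{sb}{|s+\kap|^2}.
\end{equation}
Equation \eqref{eq:mp} with $z=\rmi\tau$ is equivalent to
\begin{equation}
    \label{eq:real_imag}
    ta=T(\kap):=\int s\,(1-f_\kap(s))\rmd\nu(s)
    \qquad\text{and}\qquad
    \tau=b(1-q).
\end{equation}
The representation \eqref{eq:stieltjes} below gives $a\ge0$, and then $a>0$ by \eqref{eq:fy} and \eqref{eq:real_imag}. Conversely, by uniqueness, every $\kap$ with $b>0$, $ta=T(\kap)$, and $q<1$ corresponds to the penalty $\tau=b(1-q)$. Put
\[
    F=\frac1t\int f^2\rmd\nu,\qquad J=\frac1t\int y^2\rmd\nu,\qquad\text{so that}\quad q=F+J .
\]

\begin{Lem}
    \label{lem:surrogate}
    It holds that $R(t,\tau)\ge\sigma^2q^2$. Moreover, as $q\to0$, uniformly over all models, $t$, and $\tau$,
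    \[
        R(t,\tau)=\big(1+\cO(\sqrt q)\big)\left[\int\big((1-f)^2+Jy^2\big)\rmd\beta+\sigma^2(F+J^2)\right].
    \]
\end{Lem}

The next lemma is the source of both constants in the theorem.

\begin{Lem}
    \label{lem:flow}
    Let $a>0$, $b\ge0$, $u>1$, and $f=f_{a+\rmi b}$. There exist $b_1,b_2>0$ and $c\in[1/u,1]$ such that the functions $f_j=f_{a/u+\rmi b_j}$ satisfy, for all $s>0$,
    \begin{align}
        \label{eq:flow1}
        (1-f_1)^2&\le1-c+c\,(1-f)^2, & f_1^2/u&\le cf^2,\\
        \label{eq:flow2}
        (1-f_2)^2&\le e^{1/90}(1-f)^2, & f_2^2/u&\le f^2 .
    \end{align}
\end{Lem}

Both lemmata are proved in Appendix \ref{app:lemmas}.

\medskip
\noindent\textbf{Step 2: reduction to a sequence.}\quad
Suppose that the theorem fails for some $u$ and $\delta$. Then there is a sequence of counterexamples with $R^*(t)/\sigma^2\to0$. Replacing $\nu$ by $\nu/t$, we take $t=1$. Choose $\tau$ so that $R:=R(1,\tau)$ is close enough to $R^*(1)$ to ensure
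\[
    R/\sigma^2\to0,\qquad R\le R^*(1)+o(|\beta|),
\]
and also $R^*(u)>1.012R$ whenever the second inequality in \eqref{eq:converse} fails. We will show that, along a subsequence and for some $c\in[1/u,1]$,
\begin{equation}
    \label{eq:goal}
    R^*(u)\le(1+o(1))\big((1-c)|\beta|+cR\big)
    \qquad\text{and}\qquad
    R^*(u)\le(1+o(1))\,e^{1/90}R .
\end{equation}
Since $G^*(1)\ge0$, the first bound gives $G^*(u)\ge G^*(1)/u-o(|\beta|)$. As $e^{1/90}<1.012$, the two bounds together yield a contradiction.

Multiplying all eigenvalues, $\tau$, and $\kap$ by the same number does not change \eqref{eq:limit}, so we assume $|\kap|=1$. Passing to a subsequence, let $\kap\to\kap_*=a_*+\rmi b_*$. By Lemma \ref{lem:surrogate}, $q\to0$.

\medskip
\noindent\textbf{Step 3: the case $a_*=0$.}\quad
The function $a'\mapsto ua'-T(a'+\rmi b)$ is negative at $0$ and positive at $a$. Let $a'\in(0,a)$ be a root and put $\kap'=a'+\rmi b$. Since $|\kap-\kap'|\le a\to0$ and $|s+\kap|\ge1$, the ratio $|s+\kap'|/|s+\kap|$ tends to one uniformly in $s$. None of the three numerators in \eqref{eq:fy} increases when $a$ is replaced by $a'$. Thus $f$, $1-f$, and $y$ grow by a factor of at most $1+o(1)$, and so do $F$, $J$, and $q$. In particular, $\kap'$ corresponds to a positive penalty at the sample size $u$. Lemma \ref{lem:surrogate} gives $R^*(u)\le(1+o(1))R$, which is \eqref{eq:goal} with $c=1$.

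\medskip
\noindent\textbf{Step 4: the case $a_*>0$.}\quad
By \eqref{eq:fy}, $y\le(b/a)\min\{f,1-f\}$. The terms $Jy^2$ and $J^2$ in Lemma \ref{lem:surrogate} are therefore at most $q(b/a)^2$ times $(1-f)^2$ and $F$, respectively. Furthermore, $f$ and $1-f$ are ratios of polynomials in $s$ whose non-zero coefficients have positive limits. Hence $f_\kap/f_{\kap_*}$ and $(1-f_\kap)/(1-f_{\kap_*})$ tend to one uniformly in $s$, and
\begin{equation}
    \label{eq:before}
    R=(1+o(1))\left[\int(1-f_{\kap_*})^2\rmd\beta+\sigma^2\int f_{\kap_*}^2\rmd\nu\right].
\end{equation}
Apply Lemma \ref{lem:flow} to $(a_*,b_*)$ and fix $j\in\{1,2\}$. For $\kap'=a'+\rmi b_j$ with $a'\in[a_*/(2u),a_*]$, the ratio $|s+\kap|/|s+\kap'|$ is uniformly bounded. Therefore
\[
    \int\frac{s^2\rmd\nu}{|s+\kap'|^2}=\cO(q),
    \qquad
    |T(\kap')-T(\kap)|\le|\kap'-\kap|\int\frac{s^2\rmd\nu}{|s+\kap||s+\kap'|}=\cO(q).
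\]
As $T(\kap)=a\to a_*$, the equation $ua'=T(a'+\rmi b_j)$ has a root $a'\to a_*/u$. The resulting $\kap'$ corresponds to a positive penalty at the sample size $u$. The argument that led to \eqref{eq:before} now gives
\[
    R^*(u)\le(1+o(1))\left[\int(1-f_j)^2\rmd\beta+\frac{\sigma^2}u\int f_j^2\rmd\nu\right].
\]
Combining this with \eqref{eq:flow1}, \eqref{eq:flow2}, and \eqref{eq:before}, we obtain \eqref{eq:goal}.
\myendproof

\section{Proof of Theorem \ref{th:sharp}}
\label{sec:proof_sharp}

We use a large block of small eigenvalues, which is known to act as an implicit ridge penalty \citep{kobak20}, to make $\Re\kap$ close to $1/t$. We then build one ascent and repeat it on separated scales. Learning curves with many prescribed ascents were constructed by \citet{chen21} for unregularized least squares as a function of the dimension.

\medskip
\noindent\textbf{Step 1: a reduced problem.}\quad
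Fix finitely supported measures $\beta$ and $\omega$, and put
\[
    \nu=\sigma^{-2}\omega+s_0^{-1}\delta_{s_0},\qquad s_0=\sigma^{-4}.
\]
Let $\sigma\to\infty$, so that $|\nu|\to\infty$. All estimates in this step are uniform over $\tau>0$ and over $t$ in a compact subset of $(0,\infty)$. The inequality $q<1$ gives $|g(s_0)|^2<ts_0$. By \eqref{eq:real_imag},
\[
    ta=1-f(s_0)+\cO(\sigma^{-2})=1+\cO(\sigma^{-2}).
\]
Now $|g(s_0)|\le s_0/a$, so the atom $s_0$ contributes $\cO(\sigma^{-4})$ to $q$ and to $F$. Hence $q=\cO(\sigma^{-2})$ and $b=(1+o(1))\tau$. By Lemma \ref{lem:surrogate}, $G^*(t)$ converges to
\begin{equation}
    \label{eq:reduced}
    \Gamma(t)=\sup_{\tau>0}\left[\int f(2-f)\rmd\beta-\frac1t\int f^2\rmd\omega\right],
    \qquad f=f_{1/t+\rmi\tau},
\end{equation}
uniformly on compact sets. Since $\delta$ is arbitrary, it is enough to prove the claim for $\Gamma$.

\medskip
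\noindent\textbf{Step 2: one ascent.}\quad
Take $\beta=\delta_s$ and $\omega=W\delta_S$, and denote the function \eqref{eq:reduced} by $\Gamma_0$. For $t\in[1,M]$, the bracket in \eqref{eq:reduced} is non-negative only if $f(S)^2\le M/W$. As $W\to\infty$, this forces $\tau\to\infty$. For such $\tau$ the bracket equals
\[
    \frac{2s(s+1/t)}{\tau^2}(1+o(1))-\frac{WS^2(S+1/t)^2}{t\tau^4}(1+o(1)).
\]
Maximizing over $\tau$, we find that, uniformly over $t\in[1,M]$,
\[
    W\,\Gamma_0(t)\longrightarrow\frac1t\cdot\frac{s^2(1+ts)^2}{S^2(S+1/t)^2}.
\]
Choose $s$ small and $S$ large, and then $W$ large. Then $\Gamma_0(1)>0$, and $u\Gamma_0(u)/\Gamma_0(1)$ is as close to one as we wish for all $u\in[1,M]$.

\medskip
\noindent\textbf{Step 3: several ascents.}\quad
Fix these $s$, $S$, and $W$. For a large number $K$, put
\[
    \beta=\sum_{j=1}^LK^j\,\delta_{sK^{-2j}},\qquad
    \omega=W\sum_{j=1}^LK^{3j}\,\delta_{SK^{-2j}},\qquad t_\ell=K^{2\ell}.
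\]
Let $t=ut_\ell$ with $u\in[1,M]$. The value $f_\kap(r)$ does not change when $\kap$ and $r$ are multiplied by the same positive number. Hence the terms with $j=\ell$ in \eqref{eq:reduced} give $K^\ell$ times the bracket of Step 2 at the point $(u,K^{2\ell}\tau)$. For $j<\ell$ we use $0\le f\le1$, and for $j>\ell$ we use $0\le f(r)\le rt$. The contributions of these terms are $\cO(K^j)$ and $\cO(K^{2\ell-j})$, respectively, uniformly in $\tau$. Therefore
\[
    \Gamma(ut_\ell)=K^\ell\big(\Gamma_0(u)+\cO(1/K)\big).
\]
It remains to take $K$ large and $G_\ell=K^\ell\,\Gamma_0(1)$.
\myendproof

\appendix

\section{Proof of Lemma \ref{lem:path}}
\label{app:path}

Minimization over $\bfeta$ turns the first two terms of \eqref{eq:objective} into $\|\bZ-A\btheta\|^2/4$. Put $\br=\bZ-\hS\btheta$ and $w=2\mu^2+\|\btheta\|^2$. For $\btheta\ne{\bf 0}$, the least value of $\|A-\hS\|_{\rm F}$ under the constraint $(A-\hS)\btheta=\bu$ is $\|\bu\|/\|\btheta\|$. Minimizing over $\bu$, we get
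\[
    2\min_{\bfeta,A}\mathtt L(\btheta,\bfeta,A)=\frac{\mu^2\|\br\|^2}w+\lambda w-2\lambda\mu^2 ,
\]
which also holds for $\btheta={\bf 0}$. Since $\bZ$ lies in the range of $\hS$, the left-hand side of \eqref{eq:secular} strictly increases from $0$ to $\infty$. The right-hand side is positive and non-increasing, so there is exactly one root $\tau$.

Let $w_\tau=2\mu^2+\|\btheta_\tau\|^2$. The strictly convex function $\|\br\|^2+\tau^2w$ is minimal at $\btheta_\tau$, and its minimum is the left-hand side of \eqref{eq:secular}. Thus $\|\br\|^2\ge\lambda w_\tau^2/\mu^2-\tau^2w$, and
\[
    \frac{\mu^2\|\br\|^2}w+\lambda w\ge\lambda\left(\frac{w_\tau^2}w+w\right)-\mu^2\tau^2\ge2\lambda w_\tau-\mu^2\tau^2 ,
\]
with equality throughout if and only if $\btheta=\btheta_\tau$.

Finally, let $\bZ\ne{\bf 0}$ and $\tau^2>2\lambda$. As $\mu\to0$, the right-hand side of \eqref{eq:secular} tends to infinity while the left-hand side stays bounded. As $\mu\to\infty$, the ratio of the right-hand side to the left-hand side tends to $2\lambda/\tau^2<1$. Hence the two sides are equal for some $\mu$.
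\myendproof

\section{Proof of Proposition \ref{prop:limit}}
\label{app:limit}

We use the following facts \citep{silverstein95,rubio11}. For non-real $z$, equation \eqref{eq:mp} has a unique solution $\kap(z)$ in the half-plane containing $z$, and
\begin{equation}
    \label{eq:stieltjes}
    \frac1{\kap(z)}=\int\frac{\rmd\pi(x)}{x+z}
\end{equation}
for a probability measure $\pi$ on $[0,\infty)$. With $Q_z=(\hS+zI_d)^{-1}$, for any non-random matrices $\Theta_N$ of bounded trace norm,
\begin{equation}
    \label{eq:det_equiv}
    \Tr\left[\Theta_N\left(zQ_z-\kap(z)(\Sigma+\kap(z)I_d)^{-1}\right)\right]\to0\quad\text{almost surely}.
\end{equation}
By Vitali's theorem, \eqref{eq:det_equiv} may be differentiated in $z$.

\medskip
\noindent\textbf{Step 1: decomposition.}\quad
Let $z=\rmi\tau$ and $\bDelta_z=Q_z\bZ-\btheta^\circ=-zQ_z\btheta^\circ+Q_z\bbX\beps/n$. Since $\btheta_\tau=\Re Q_z\bZ$,
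\begin{equation}
    \label{eq:two_terms}
    \cE(\btheta_\tau)=\frac12\bDelta_z^\top\Sigma\bDelta_{\bar z}+\frac12\Re\bDelta_z^\top\Sigma\bDelta_z .
\end{equation}
Fix $z'\in\{z,\bar z\}$, and mark with a prime the quantities that correspond to $z'$. The norms $\|Q_z\|$ and $\|Q_z\bbX\|/\sqrt n$ are bounded by non-random constants. Hence the conditional variance of $\bDelta_z^\top\Sigma\bDelta_{z'}$ given $\bbX$ is $\cO(1/n)$, and
\[
    \bDelta_z^\top\Sigma\bDelta_{z'}=zz'\,(\btheta^\circ)^\top Q_z\Sigma Q_{z'}\btheta^\circ
    +\frac{\sigma^2}n\Tr\big(\Sigma Q_z\hS Q_{z'}\big)+\op(1).
\]
Put $\widetilde q=t^{-1}\int gg'\rmd\nu$. We have
\[
    Q_z\hS Q_{z'}=\frac{zQ_z-z'Q_{z'}}{z-z'},\qquad \frac{\kap-\kap'}{z-z'}=\frac1{1-\widetilde q},
\]
where the second identity follows from \eqref{eq:mp} and the quotients mean derivatives if $z'=z$. By \eqref{eq:det_equiv},
\begin{equation}
    \label{eq:two_limits}
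    \frac1n\Tr\big(\Sigma Q_z\hS Q_{z'}\big)\to\frac{\widetilde q}{1-\widetilde q},
    \qquad
    \kap\kap'\,(\btheta^\circ)^\top Q_z\hS Q_{z'}\btheta^\circ\to\frac{\int hh'\rmd\beta}{1-\widetilde q}.
\end{equation}
These quantities are bounded, so their means converge too.

\medskip
\noindent\textbf{Step 2: the bias term.}\quad
Let $Q_z^-$ be the resolvent of $\hS-\bX_1\bX_1^\top/n$. Then $Q_z\bX_1=c_zQ_z^-\bX_1$, where
\[
    c_z=\big(1+\bX_1^\top Q_z^-\bX_1/n\big)^{-1}=1-\bX_1^\top Q_z\bX_1/n .
\]
The second expression shows that $|c_z|\le2$. By Chebyshev's inequality, \eqref{eq:det_equiv}, and \eqref{eq:mp}, we have $1/c_z=1+\Tr(\Sigma Q_z)/n+\op(1)=\kap/z+\op(1)$. The variable $\bX_1^\top Q_z^-\btheta^\circ$ has bounded moments, and therefore $\E\|(Q_z-Q_z^-)\btheta^\circ\|^2=\cO(1/n)$. By exchangeability,
\begin{align*}
    \kap\kap'\,\E(\btheta^\circ)^\top Q_z\hS Q_{z'}\btheta^\circ
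    &=\kap\kap'\,\E\,c_zc_{z'}(\bX_1^\top Q_z^-\btheta^\circ)(\bX_1^\top Q_{z'}^-\btheta^\circ)\\
    &=zz'\,\E(\btheta^\circ)^\top Q_z\Sigma Q_{z'}\btheta^\circ+o(1).
\end{align*}
The last bilinear form is an $\cO(n^{-1/2})$-Lipschitz function of $\bbX$, so its variance is $\cO(1/n)$ by the Gaussian Poincar\'e inequality. Together with \eqref{eq:two_limits}, this gives
\[
    \sigma^2+\bDelta_z^\top\Sigma\bDelta_{z'}=\frac{\sigma^2+\int hh'\rmd\beta}{1-\widetilde q}+\op(1).
\]
The first claim now follows from \eqref{eq:two_terms}.

\medskip
\noindent\textbf{Step 3: uniformity.}\quad
As $d/n\to|\nu|/t\ne1$, with probability tending to one the non-zero eigenvalues of $\hS$ lie in a fixed compact subset of $(0,\infty)$ and $\|\hS^\dag\bZ\|$ is bounded by a constant. On this event, $\btheta_\tau=\hS^2(\hS^2+\tau^2I_d)^{-1}\hS^\dag\bZ$ is bounded and Lipschitz in $\arctan\tau$, with non-random constants. A finite net then makes the convergence uniform in $\tau$, and the infima converge.
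\myendproof

\section{Results from the proof of Theorem \ref{th:converse}}
\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:surrogate}}

Consider the real quadratic form on $\mathbb C\simeq\R^2$ given by
\[
    V(h)=\frac12\cdot\frac q{1-q}|h|^2+\frac12\Re\frac{q_2h^2}{1-q_2}.
\]
It is non-negative because $|q_2|\le q<1$. By \eqref{eq:limit},
\[
    R(t,\tau)=\int\big((1-f)^2+V(h)\big)\rmd\beta+\sigma^2V(1),\qquad h=1-f+\rmi y .
\]
Since $\Re(1-q_2)^{-1}\ge(1+q)^{-1}$, we have $V(1)\ge(1-q^2)^{-1}-1\ge q^2$. This proves the first claim.

Let $C=t^{-1}\int fy\rmd\nu$. Then $q_2=F-J-2\rmi C$ and $C^2\le FJ$. Expanding the geometric series and using $q^2\le2(F+J^2)$, we get
\[
    V(1)=F+J^2+F^2-2C^2+\cO(q^3)=(1+\cO(q))(F+J^2).
\]
A direct computation gives
\[
    V(\rmi)=\frac{J(1-F+J)+2C^2}{(1-q)\,|1-q_2|^2}=(1+\cO(q))\,J .
\]
As $V$ is non-negative, its cross term satisfies
\[
    \big|V(h)-V(1)(1-f)^2-V(\rmi)y^2\big|\le2\sqrt{V(1)V(\rmi)}\,(1-f)y
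    \le\sqrt{V(1)}\,\big((1-f)^2+V(\rmi)y^2\big).
\]
The second claim follows because $V(1)=\cO(q)$.
\myendproof

\subsection{Proof of Lemma \ref{lem:flow}}

Let $\rho^2=a^2+b^2$ and $H=s^2+2as+\rho^2$, so that $f=s(s+a)/H$ and $1-f=(as+\rho^2)/H$. We move $(a,\rho)$ over the time interval $v\in[0,\log u]$ according to
\[
    \frac{\rmd\log a}{\rmd v}=-1,\qquad \frac{\rmd\log\rho^2}{\rmd v}=-w,
\]
where the control $w\in[0,1]$ does not depend on $s$. The ratio $\rho/a$ strictly increases, so the terminal point has the form $a/u+\rmi b'$ with $b'>0$. Along the path,
\[
    D:=\frac{\rmd\log f}{\rmd v}=-\frac a{s+a}+\frac{2as+w\rho^2}H
    =\frac{a(s^2-\rho^2)+w\rho^2(s+a)}{(s+a)H}.
\]

\medskip
\noindent\textbf{Step 1: proof of \eqref{eq:flow1}.}\quad
Take $w=2a/(a+\rho)$. The numerator of $D$ is at least $-(1-w)a\rho^2$ and the denominator is at least $a\rho^2$. Hence $D\ge w-1$. On the other hand, $w(s+a)-2a=w(s-\rho)$, and therefore
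\[
    (w-2D)(s+a)H=w(s-\rho)(s^2-\rho^2)+2was(s+a)\ge0 .
\]
These two bounds yield
\[
    \frac{\rmd}{\rmd v}\log\big(f(2-f)\big)=\frac{2-2f}{2-f}\,D\ge w-1,
    \qquad
    \frac{\rmd}{\rmd v}\log\big(e^{-v}f^2\big)=2D-1\le w-1 .
\]
Integrating and using $f(2-f)=1-(1-f)^2$, we obtain \eqref{eq:flow1} with
\[
    c=\exp\int_0^{\log u}(w-1)\rmd v\in[1/u,1].
\]

\medskip
\noindent\textbf{Step 2: proof of \eqref{eq:flow2}.}\quad
Take $w=1$ while $\rho^2<15a^2$, and $w=1/2$ afterwards. In the first phase $D\ge0$, so $1-f$ does not increase. The inequality $2D\le1$ is then equivalent to $\rho^2(s-a)\le s^3+as^2+2a^2s$. It holds because, for $r=s/a$,
\[
    r^3+r^2+2r-15(r-1)=(r-1.8)^2(r+4.6)+0.32\,r+0.096>0 .
\]
In the second phase,
\[
    2D=\frac{2as^2+\rho^2(s-a)}{(s+a)H}\le1,
    \qquad
    \frac{\rmd}{\rmd v}\log(1-f)^2=-2D\,\frac{s(s+a)}{as+\rho^2}
    \le\frac{\rho^2s\max\{a-s,0\}}{H(as+\rho^2)}\le\frac{a^2}{4\rho^2}.
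\]
During this phase, $a^2/\rho^2$ starts from at most $1/15$ and decays at the exponential rate $3/2$. Thus $\log(1-f)^2$ grows by at most $\frac1{60}\cdot\frac23=\frac1{90}$ in total. Since $2D\le1$ in both phases, $e^{-v}f^2$ does not increase.
\myendproof

\section{Proofs of the results from Section \ref{sec:complements}}
\label{app:complements}

\subsection{Proof of Proposition \ref{prop:finite}}

With $\Phi=\hS^2(\hS^2+\tau^2I_d)^{-1}$, we have
\[
    \E\,\cG(\btheta_\tau)=\E\,\cG(\Phi\btheta^\circ)-\frac{\sigma^2}n\,\E\Tr\big(\Sigma\hS^3(\hS^2+\tau^2I_d)^{-2}\big).
\]
The first term is at most $\cE({\bf 0})$, and the expected trace is positive and decreasing in $\tau$. Hence the set of $\tau$ with a non-negative expected gain escapes to infinity as $\sigma\to\infty$. By dominated convergence, as $\tau\to\infty$,
\[
    \E\,\cG(\btheta_\tau)=\frac{2U_1}{\tau^2}(1+o(1))-\frac{\sigma^2U_2}{n\tau^4}(1+o(1)),
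    \qquad U_1=(\btheta^\circ)^\top\Sigma\,\E\hS^2\,\btheta^\circ,\quad U_2=\Tr(\Sigma\,\E\hS^3),
\]
where the remainders do not depend on $\sigma$. The limit in question is therefore $nU_1^2/U_2$. It equals $\Lambda_n$ by the Wishart moment formulas
\[
    n\,\E\hS^2=(n+1)\Sigma^2+T_1\Sigma,
    \qquad
    n^2\,\E\hS^3=(n^2+3n+4)\Sigma^3+2(n+1)T_1\Sigma^2+\big(T_1^2+(n+1)T_2\big)\Sigma .
\]
Now take $\Sigma=\diag(1,s)$ and $\btheta^\circ=\be_2$. As $s\to0$,
\[
    s^{-4}\Lambda_n\to\frac n{(n+2)(n+4)},
\]
and the right-hand side strictly decreases for $n\ge3$. Choose $s$ so small that $\Lambda_3>\dots>\Lambda_N$, and then choose $\sigma$ large.
\myendproof

\subsection{Proof of Proposition \ref{prop:peak}}

Let $r=\|\btheta^\circ\|$ and let $\mathfrak m$ be the Marchenko--Pastur law, with density $(2\pi)^{-1}\sqrt{(4-x)/x}$ on $(0,4)$. By the Marchenko--Pastur theorem, rotation invariance, and Chebyshev's inequality, for fixed $\tau$ the quantities $\bZ^\top(\hS^2+\tau^2I_d)^{-1}\bZ$, $\|\btheta_\tau\|^2$, and $\cE(\btheta_\tau)$ converge in probability to
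\[
    m_1=\int\frac{r^2x^2+\sigma^2x}{x^2+\tau^2}\rmd\mathfrak m,\qquad
    m_2=\int\frac{r^2x^4+\sigma^2x^3}{(x^2+\tau^2)^2}\rmd\mathfrak m,\qquad
    m_3=\int\frac{r^2\tau^4+\sigma^2x^3}{(x^2+\tau^2)^2}\rmd\mathfrak m .
\]
The two sides of \eqref{eq:secular} are monotone in opposite directions. For $\mu<\infty$, its root therefore converges in probability to the unique positive solution of
\begin{equation}
    \label{eq:secular_limit}
    \tau^2(2\mu^2+m_1)=\lambda\mu^{-2}(2\mu^2+m_2)^2 .
\end{equation}
Since $\|\btheta_{\tau'}-\btheta_\tau\|\le|1-(\tau/\tau')^2|\,\|\btheta_\tau\|$, the limit $P(\lambda,\mu)$ exists and equals $m_3$ at this solution. The solution tends to zero with $\lambda$. Substitute $x=\tau v$ and use
\[
    \int_0^\infty\frac{v^{1/2}\rmd v}{1+v^2}=\frac{\pi\sqrt2}2,
    \qquad
    \int_0^\infty\frac{v^{5/2}\rmd v}{(1+v^2)^2}=\frac{3\pi\sqrt2}8 .
\]
As $\tau\to0$, this gives $m_2\sim m_3\sim3\sqrt2\,\sigma^2/(8\sqrt\tau)$ and $m_1\sim4m_3/3$. In particular, $\tau^2m_3^4\to81\sigma^8/1024$. For $\mu=\infty$ we have $\tau^2=2\lambda$, and for finite $\mu$ equation \eqref{eq:secular_limit} gives $\tau^2\sim3\lambda m_3/(4\mu^2)$. Substituting these two expressions finishes the proof.
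\myendproof

\end{document}
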